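\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,mdframed}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\mdfsetup{frametitlealignment=\centering,leftmargin=23pt,rightmargin=23pt}
\newcommand{\E}{\mathbf{E}}
\newcommand{\lad}{\varphi}

\title{EIP-2593 versus EIP-1559:\\ Escalating Bids Can Simulate a Base Fee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The escalator (EIP-2593) keeps a first-price auction and lets bids rise while
transactions wait. We show, for equal-size transactions and myopic miners, that
users who share one escalation schedule reproduce exactly the inclusions and
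prices of a base fee that is updated after every transaction. A geometric
schedule gives the per-transaction form of exponential EIP-1559. The
simulation uses fixed-size blocks and no burn, and its cost is delay.

Escalating is also nearly optimal for users. Suppose that blocks hold $T$
transactions, values lie in $[0,1]$, and users can wait $H$ blocks at no cost.
Under every stationary Poisson demand, a linear schedule has long-run average
regret $O(1/H+1/\sqrt{HT})$ against the best bid in hindsight. For large $H$
this worst-case rate is optimal among all nondecreasing schedules that neither
overbid nor consult the chain, including randomized and value-dependent ones.
\end{abstract}

\section{TL;DR}

\subsection{The Question}

In 2020 Ethereum had two proposals for making fees easier to choose. EIP-1559
has the protocol post a base fee and steer it using variable-size blocks.
EIP-2593~\cite{finlay}, which builds on an idea of Drexler and
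Miller~\cite{DM88}, leaves the first-price auction alone and lets a transaction
raise its bid linearly over time.

Roughgarden's report~\cite{R20} proves that EIP-1559 usually gives users an
obvious optimal bid. Its Section~9.2 treats the escalator as an independent
idea. It observes that a first-price auction cannot give the same exact
guarantee, and suggests that a concave or convex schedule might serve users
better than a linear one. This leaves a basic question. \emph{What prices does
a first-price auction produce when its users escalate, and how much would one
of them gain by bidding differently?}

\subsection{Five Key Takeaways}

Throughout, transactions have equal size, a block holds $T$ of them, and miners
take the highest bids. A \emph{ladder} is an escalation schedule shared by the
users, and a \emph{rung} is one block's increase.

\begin{enumerate}
\item If everyone climbs one ladder, then on every arrival sequence the auction
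includes the same transactions, at the same prices, as a base fee that is
updated after each transaction. The backlog that determines the base fee
becomes an actual queue. (Theorem~\ref{t:sim})

\item On a ladder with growth factor $e^{\eta}$, prices stay forever within a
factor $e^{3\eta}$ of the base fee of exponential EIP-1559 with adjustment
rate~$\eta$, provided that demand at that base fee never exceeds $2T$. If demand
is identical in every block, the escalator's prices converge.
(Theorem~\ref{t:block} and Corollary~\ref{c:conv})

\item Users who cannot wait can read a quote off the previous block. For every
arrival sequence, their regret averages at most $3/2$ rungs per block, not
counting blocks that such users fill by themselves. (Theorem~\ref{t:myopic})

\item For users who can wait $H$ blocks at no cost, average regret is bounded
by the burstiness of demand. With values in $[0,1]$ and stationary Poisson
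demand, in which users who cannot wait arrive at rate at most $T/2$, the linear
ladder has long-run average regret $O(1/H+1/\sqrt{HT})$. It needs no knowledge
of the arrival rate or the value distribution.
(Theorem~\ref{t:patient} and Corollary~\ref{c:poisson})

\item For large $H$, no other shape improves this worst-case rate by more than a
constant factor. This covers randomized and value-dependent schedules, as long
as they are nondecreasing, never exceed the value, and ignore the chain.
(Theorem~\ref{t:lb})
\end{enumerate}

\subsection{Organization of the Paper}

Section~\ref{s:model} defines the mechanisms and Section~\ref{s:sim} proves the
simulation. Section~\ref{s:uic} bounds users' regret, and Section~\ref{s:lb}
proves the matching lower bound. Section~\ref{s:add} discusses welfare and the
limits of the model, and Section~\ref{s:conc} concludes.\footnote{The earlier
treatments of the escalator that we know of are informal or based on
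simulation; see~\cite[Section~9.2]{R20} for references. Queueing analyses of
first-price fee markets, such as~\cite{HLM,SK}, study one bid per transaction,
and their equilibrium bids depend on the demand distribution. Ferreira et
al.~\cite{FMPS} obtain posted prices with fixed-size blocks by changing the
protocol. The impossibility theorems of~\cite{CS,CRS} concern exact incentive
compatibility in a single block, whereas our guarantees are approximate and
rely on waiting.}

\section{Two Ways to Find a Price}\label{s:model}

This section describes escalators (Section~\ref{ss:esc}) and base fees
(Section~\ref{ss:base}) in a common notation. We write $x^+=\max\{x,0\}$.

\subsection{First-Price Auctions and Escalators}\label{ss:esc}

Blocks are numbered $1,2,\ldots$. \emph{Cohort} $s$ is the finite, ordered list
of transactions that arrive just before block~$s$. Each transaction has its own
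user and a value~$v$. At block $t$, a transaction of cohort $s$ has
\emph{age} $t-s$.

In the \emph{first-price auction}, each block includes the $T$ highest valid
pending bids, or all of them if there are fewer. Ties go to the earlier
arrival. An included transaction pays its current bid to the miner. This
allocation is optimal for a myopic miner~\cite[Section~5.3]{R20}.

\begin{definition}[Ladder and Escalator]
A \emph{ladder} is a strictly increasing function
$\lad:[0,\infty)\to[0,\infty)$, where $\lad(0)$ is the smallest bid that miners
accept. We fix an integer $H\ge1$ such that all values lie in
$[\lad(0),\lad(H+1))$. The \emph{height} of a transaction with value $v$ is the
largest integer $j$ with $\lad(j)\le v$. A transaction \emph{escalates} if it
bids $\lad(j)$ at each age $j$ from $0$ up to its height, and then expires.
\end{definition}

\begin{example}[Two Ladders]
The \emph{linear ladder}, for values in $[0,1]$, is $\lad(y)=y/H$. It can be
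expressed in the format of EIP-2593. The \emph{geometric ladder} is
$\lad(y)=r_0e^{\eta y}$ with $r_0,\eta>0$. A wallet can implement it by
resubmitting the transaction.
\end{example}

\subsection{Base Fees}\label{ss:base}

\begin{definition}[Blockwise Mechanism]
The \emph{blockwise mechanism} keeps a backlog $z_s$, with $z_1=0$. Block $s$
has base fee $r_s=\lad(z_s/T)$ and includes the $g_s$ transactions of cohort $s$
that have value at least $r_s$. The others leave. The new backlog is
$z_{s+1}=(z_s+g_s-T)^+$.
\end{definition}

For the geometric ladder this reads
$r_{s+1}=\max\{r_0,\;r_s\,e^{\eta(g_s-T)/T}\}$. As long as the maximum block size
does not bind, it is the exponential version of EIP-1559, which was suggested by
Buterin (see~\cite[Section~8.6.4]{R20}) and studied
in~\cite{LRMP,BN,BFF}. The original EIP-1559 rule is its first-order
approximation, with $\eta=1/8$.

One can also update the base fee more often.

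\begin{definition}[Running Mechanism]
The \emph{running mechanism} keeps a counter $x$, initially~$0$. It offers each
transaction of the current cohort, in order, the price
$\lad(\lfloor x/T\rfloor)$. A transaction whose value is at least this price
accepts it and is included, and $x$ increases by~$1$. Any other transaction
leaves. After each cohort, $x$ is replaced by $(x-T)^+$.
\end{definition}

Letting the price rise within a block is not our idea; Buterin~\cite{amm}
proposed a continuous version. Both mechanisms need variable-size blocks.

\section{The Escalator Simulates a Base Fee}\label{s:sim}

In this section every transaction escalates. Section~\ref{ss:exact} identifies
the auction with the running mechanism, and Section~\ref{ss:close} compares it
with the blockwise one.

\subsection{An Exact Simulation}\label{ss:exact}

\begin{theorem}[Simulation]\label{t:sim}
Fix a ladder and any sequence of cohorts. Suppose that the running mechanism
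offers the price $\lad(j)$ to a transaction of cohort~$s$. If all transactions
escalate, then the first-price auction includes this transaction if and only if
it accepts that offer. In that case it is included in block $s+j$ and pays
$\lad(j)$.
\end{theorem}

\begin{proof}
Of two valid pending transactions, the earlier one either bids more or wins the
tie. A valid pending transaction therefore enters a block exactly when fewer
than $T$ of its predecessors do. In particular, its fate does not depend on its
successors.

List the slots of blocks $s,s+1,\ldots$ in order, and fill each block in order
of arrival. We maintain the following invariant. When the running mechanism is
processing cohort $s$ with counter $x$, the transactions processed so far occupy
exactly the first $x$ slots of this list in the auction. This holds at the
start.

Consider the next transaction and let $j=\lfloor x/T\rfloor$. Its predecessors
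fill blocks $s,\ldots,s+j-1$ and leave room in block $s+j$. If its height is at
least $j$, it takes the next slot at age $j$ and pays $\lad(j)$. Otherwise it
expires without a slot. These are the two cases in which the counter does and
does not increase. Finally, moving to cohort $s+1$ deletes the first $T$ slots
from the list, which leaves $(x-T)^+$ of them occupied.
\end{proof}

\begin{mdframed}[frametitle={Delay Replaces Block Elasticity}]
A base fee mechanism serves a transaction at once and records the excess in a
counter. The escalator makes the transaction wait until that excess has been
worked off. The price is the same, but the auction pays it to a miner.
\end{mdframed}

The rung $j$ depends only on earlier arrivals. A user who keeps to the ladder
therefore faces a take-it-or-leave-it price and cannot gain by expiring at a
different age, even during a demand spike.

\begin{remark}[Antecedents in Queueing Theory]
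Priorities that grow with waiting time go back to Kleinrock~\cite{K64}. The
proof above uses a classical fact about first-come-first-served queues:
customers who leave when their patience runs out produce the same workload as
customers who see the wait and decline to join~\cite{BBH}. Ashlagi et
al.~\cite{ALQS} interpret the lengths of waiting lists as prices that adjust by
gradient descent. Here the waiting time also sets the monetary payment, and the
resulting price process is that of a base fee.
\end{remark}

A blockwise base fee can oscillate under constant
demand~\cite[Section~8.6.2]{R20}, and under the original EIP-1559 rule it can be
chaotic~\cite{LMRSP}. The escalator does neither.

\begin{corollary}[Convergence Under Constant Demand]\label{c:conv}
Suppose that all transactions escalate and that, from some point on, every
cohort is the same list of $N$ values. Then all sufficiently late cohorts have
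the same outcome. In it, $\min\{N,T\}$ transactions are included, and for some
integer $j$ each of them pays $\lad(j)$ or $\lad(j+1)$, while every transaction
with value at least $\lad(j+1)$ is included.
\end{corollary}

\begin{proof}
By Theorem~\ref{t:sim} we may consider the running mechanism. Processing a
transaction adds $0$ or $1$ to the integer $x$, so it is a nondecreasing map of
$x$. The same is then true of processing a whole cohort. The counter at the
start of a cohort is thus eventually monotone. It never exceeds $T(H+1)$, so it
reaches a fixed point $X$.

If $X>0$, exactly $T$ transactions per cohort accept. If $X=0$, at most $T$
accept, and if fewer than $T$ do, then all were offered $\lad(0)$ and all
accepted. In either case the counter stays in $[X,X+T]$, and we take
$j=\lfloor X/T\rfloor$.
\end{proof}

\subsection{The Escalator Tracks the Blockwise Base Fee}\label{ss:close}

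The running and blockwise mechanisms include different transactions, but the
differences between their prices do not accumulate.

\begin{theorem}[Tracking]\label{t:block}
Fix a ladder and a sequence of cohorts for which the blockwise mechanism has
$g_s\le G$ for all $s$. If the running mechanism offers $\lad(j)$ to a
transaction of cohort $s$, then
\[
|j-z_s/T|\le 1+G/T .
\]
In particular, with the geometric ladder and $G=2T$, every price that cohort $s$
pays by escalating is within a factor $e^{3\eta}$ of the base fee $r_s$.
\end{theorem}

\begin{proof}
Let $X_s$ and $Y_s$ be the counter before and after the offers to cohort $s$, so
that $X_{s+1}=(Y_s-T)^+$. We show by induction that $z_s-G\le X_s\le z_s+T$,
starting from $X_1=z_1=0$. Call the $g_s$ transactions of the cohort with value
at least $r_s$ \emph{eligible}.

If an ineligible transaction accepts at counter $x$, then
$\lfloor x/T\rfloor<z_s/T$, and so $x+1\le z_s+T$. After the last such
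acceptance (or from the start, if there is none), only eligible transactions
accept. Hence $Y_s\le z_s+T+g_s$.

If all eligible transactions accept, then $Y_s\ge X_s+g_s\ge z_s+g_s-G$. If one
declines at counter $x$, then $\lfloor x/T\rfloor>z_s/T$, and again
$Y_s\ge z_s\ge z_s+g_s-G$.

The map $y\mapsto(y-T)^+$ is nondecreasing and $1$-Lipschitz, so the two bounds
on $Y_s$ complete the induction. Throughout cohort $s$ the counter lies in
$[z_s-G,\,z_s+T+G]$, which gives the bound on $j$. The last claim follows from
Theorem~\ref{t:sim}.
\end{proof}

\section{Obvious Bids in a First-Price Auction}\label{s:uic}

Nothing forces a user to keep to the ladder, and some users cannot wait at all.
Section~\ref{ss:regret} recommends a bid for each of two kinds of user.
Sections~\ref{ss:myopic}--\ref{ss:poisson} bound what either kind could gain by
deviating.

\subsection{Users, Quotes, and Regret}\label{ss:regret}

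A \emph{myopic} user of cohort $s$ values inclusion in block $s$ only, as
in~\cite{R20}. A \emph{patient} user values inclusion equally in any block of
her \emph{window} $[s,s+H]$. A user's utility is her value minus her payment if
she is included in time, and $0$ if she is not included.

If block $t$ is full and its lowest bid is $\lad(y)$, its \emph{level} is
$L_t=\lfloor y\rfloor$. Otherwise $L_t=0$. We set $L_0=0$.

\begin{mdframed}[frametitle={The Obvious Bids}]
A patient user escalates. A myopic user of cohort $t$ computes the
\emph{quote}
\[ q_t=\lad(L_{t-1}+\tfrac32), \]
bids it for block $t$ if her value is at least $q_t$, and otherwise abstains.
\end{mdframed}

As in the ex post equilibrium of~\cite[Section~5.4]{R20}, we fix an arrival
sequence in which everyone uses the obvious bids, and then insert one
\emph{newcomer}. Levels always refer to the run without her, so
$0\le L_t\le H$. Her \emph{regret} is the supremum of the utility she can get
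from any sequence of bids, chosen with full knowledge of all arrivals, minus the
utility of her obvious bid.

\begin{definition}[Regret in Rungs]
A user with value $v$ has regret \emph{at most $k$ rungs} if, for some $y\ge0$,
no deviation earns more than $(v-\lad(y))^+$ and the obvious bid earns at least
$(v-\lad(y+k))^+$.
\end{definition}

Her regret is then at most $\min\{v,\lad(y+k)\}-\min\{v,\lad(y)\}$. This is at
most $k/H$ on the linear ladder and at most $k\eta v$ on the geometric ladder.

\begin{lemma}[Properties of Levels]\label{l:level}
The following hold for every block $t$.
\begin{enumerate}
\item[(a)] Block $t$ includes every valid pending patient transaction of age
greater than $L_t$, and no patient transaction of age less than $L_t$.
\item[(b)] Every patient bid in block $t$ is below $q_t$. Also
$L_t\le L_{t-1}+1$, so $t-L_t$ is nondecreasing in $t$.
\item[(c)] A newcomer who is still pending cannot enter block $t$ for less than
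$\lad(L_t)$, and she does enter it if she bids at least $\lad(L_t+1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The lowest bid of a full block lies in $[\lad(L_t),\lad(L_t+1))$, and a block
that is not full includes every bid. This gives~(a). A losing bid changes no
block and hence no quote, so the same observation gives~(c). By (a) for block
$t-1$, the patient bids in block $t$ are at most $\lad(L_{t-1}+1)<q_t$. No bid
exceeds $q_t$, and (b) follows.
\end{proof}

\subsection{Myopic Users}\label{ss:myopic}

Call block $t$ \emph{crowded} if at least $T$ myopic users of cohort $t$ have
value at least $q_t$. This is the counterpart of an excessively low base fee,
which is the exception in the guarantee for EIP-1559~\cite[Section~6.3]{R20}.
Patient users do not count toward this limit.

\begin{theorem}[The Quote Is Nearly Optimal]\label{t:myopic}
Fix any ladder and any arrival sequence, and let $k_t=L_{t-1}-L_t+\frac32$. If
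block $t$ is not crowded, a myopic newcomer in cohort $t$ has regret at most
$k_t$ rungs. The numbers $k_t$ are positive, and for every $n$,
\[ \frac1n\sum_{t=1}^n k_t\le\frac32 . \]
\end{theorem}

\begin{proof}
By Lemma~\ref{l:level}(b), a bid of $q_t$ beats all patient bids. In an
uncrowded block it is therefore included, so the obvious bid earns $(v-q_t)^+$.
By Lemma~\ref{l:level}(c), no deviation earns more than $(v-\lad(L_t))^+$.
Lemma~\ref{l:level}(b) gives $k_t\ge\frac12$, and the sum telescopes to
$\frac32n-L_n$.
\end{proof}

\subsection{Patient Users}\label{ss:patient}

A patient user competes with the cheapest of $H+1$ blocks, so her regret depends
on how steady demand is. For an interval $I$ of cohorts, let $A_j(I)$ be the
number of patient transactions in $I$ of height at least $j$. Let $B_j(I)$ be
the same count for myopic transactions, but with at most $T$ counted from each
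cohort. Cohorts before the first are empty.

\begin{definition}[Burstiness]\label{d:burst}
Fix a rung $m\in\{0,\ldots,H\}$ and rates $c^+,c^-\in[T/2,T]$. The
\emph{burstiness} $\sigma_s$ is the least $\sigma\ge0$ such that, for all
(possibly empty) intervals $I,I'\subseteq[s-H,s+H]$,
\begin{align}
A_{m+1}(I)+B_{m+1}(I')&\le c^+|I|+(T-c^+)|I'|+\sigma,\label{e:up}\\
A_m(I)+B_m(I')&\ge c^-|I|+(T-c^-)|I'|-\sigma\qquad\text{(required only if $m\ge1$).}\label{e:down}
\end{align}
\end{definition}

Think of $m$ as the market-clearing rung and of $c^\pm$ as the space that myopic
users leave free. With no myopic users and $c^\pm=T$, the conditions say that
demand at rung $m+1$ never runs more than $\sigma$ ahead of supply, and that
demand at rung $m$ never falls more than $\sigma$ behind.

\begin{theorem}[Escalating Is Nearly Optimal]\label{t:patient}
Fix any ladder and any arrival sequence. A patient newcomer in cohort $s$ has
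regret at most
\[ \kappa_s=1+\max_{s\le t\le s+H}L_t-\min_{s\le t\le s+H}L_t \]
rungs. For every set $J$ of $n$ consecutive cohorts and every choice of
$m,c^+,c^-$ in Definition~\ref{d:burst},
\[
\frac1n\sum_{s\in J}\kappa_s\;\le\;13+\frac8T\cdot\frac1n\sum_{s\in J}\sigma_s+\frac{H^2}{n}.
\]
\end{theorem}

The last term pays for the initial move toward $m$. Since $m$ may be chosen
separately for each period $J$, the theorem also covers demand that shifts
occasionally. No assumption on elasticity is made, so the level need not be
close to $m$. The proof only needs that it cannot move far away from $m$ within
one window.

\begin{lemma}[Bounded Drift Away from $m$]\label{l:drift}
Let $\Delta=3+2\sigma_s/T$. For all $s\le t\le t'\le s+H$,
\[ \min\{L_t,m\}-\Delta\;\le\;L_{t'}\;\le\;\max\{L_t,m\}+\Delta. \]
\end{lemma}

\begin{proof}
\emph{Upper bound.} Let $M=\max\{L_t,m\}$ and assume $L_{t'}>M$. Let $u$ be the
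last block of $[t,t')$ with $L_u\le M$. The blocks of $I'=[u+1,t']$ have level
at least $m+1$. They are therefore full, and their transactions have height at
least $m+1$.

Consider a patient transaction of cohort $s'$ that is included in a block
$w\in I'$. By Lemma~\ref{l:level}(a) and~(b), $s'\le w-L_w\le t'-L_{t'}$. Also
$s'\ge u-L_u$, since otherwise it would have been included or have expired by
block $u$. So $s'$ lies in $I=[u-L_u,\,t'-L_{t'}]$, and
$T|I'|\le A_{m+1}(I)+B_{m+1}(I')$. By~\eqref{e:up},
$c^+(|I'|-|I|)\le\sigma_s$. Since $|I'|-|I|=L_{t'}-L_u-1$, we get
$L_{t'}\le M+1+2\sigma_s/T$.

\emph{Lower bound.} Now let $M=\min\{L_t,m\}$ and assume $L_{t'}\le M-2$. Let
$u$ be the last block of $[t,t')$ with $L_u\ge M-1$. The blocks of $[u+1,t']$
have level at most $M-2$. Put
\[ I=[u-M+2,\;t'-L_{t'}-1],\qquad I'=[u+2,\;t']. \]

Consider a patient transaction of height at least $m$ in a cohort $s'\in I$.
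Since $s'>u-L_u$, Lemma~\ref{l:level}(a) and~(b) show that it is not included
by block $u$. Let $w$ be the first block of $[u+1,t']$ with $w-s'>L_w$. There is
one, because $t'$ qualifies. If $w=u+1$, then $w-s'\le M-1$ by the definition of
$I$. Otherwise $w-s'\le L_{w-1}+1\le M-1$. In both cases the transaction has not
expired at block $w$, so it is included by then.

In each block of $I'$ the quote is at most $\lad(M-\frac12)\le\lad(m)$, and
myopic bids beat patient ones. These blocks thus include at least $B_m(I')$
myopic transactions. Counting the slots of $[u+1,t']$ gives
$A_m(I)+B_m(I')\le T|I'|+T$. By~\eqref{e:down}, $c^-(|I|-|I'|)\le T+\sigma_s$.
Since $|I|-|I'|=M-L_{t'}-1$, we get $M-L_{t'}\le3+2\sigma_s/T$.

All four intervals lie in $[s-H,s+H]$, because levels are at most $H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:patient}]
Let $L^{\max}$ and $L^{\min}$ be the extreme levels in the window. By
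Lemma~\ref{l:level}(c), no deviation earns more than $(v-\lad(L^{\min}))^+$. If
the newcomer's height is at least $L^{\max}+1$, then escalating gets her
included by age $L^{\max}+1$. In any case it earns at least~$0$. So it earns at
least $(v-\lad(L^{\max}+1))^+$, which proves the first claim.

Write $L_t-m=P_t-N_t$, with $P_t=(L_t-m)^+$ and $N_t=(m-L_t)^+$. By
Lemma~\ref{l:drift}, every $t$ in the window satisfies
$P_{s+H}-\Delta\le P_t\le P_s+\Delta$, and likewise for $N$. Adding the ranges
of $P$ and $N$ gives
\[ \kappa_s\le|L_s-m|-|L_{s+H}-m|+13+8\sigma_s/T. \]
When we sum over $s\in J$, all but at most $H$ of the terms $|L_s-m|$ cancel,
and each remaining one is at most $H$.
\end{proof}

\subsection{Poisson Demand}\label{ss:poisson}

Under \emph{Poisson demand}, cohorts are independent and identically
distributed. Each contains independent Poisson numbers of patient and myopic
users, in uniformly random order. Values are independent, with one arbitrary
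distribution on $[0,1]$ for each kind of user. Conditioned on one user's
arrival, the other users have the original distribution. The expected regret of
a user is therefore that of a newcomer.

\begin{corollary}[Regret Under Poisson Demand]\label{c:poisson}
Consider the linear ladder and any Poisson demand in which myopic users arrive
at rate at most $T/2$. Averaged over the first $n$ cohorts, the expected regret
of a myopic user is at most $\frac{3}{2H}+e^{-T/6}$, and that of a patient user
is
\[ O\!\left(\frac1H+\frac1{\sqrt{HT}}+\frac Hn\right), \]
with an absolute constant.
\end{corollary}

\begin{proof}
Regret is always at most $1$. By a Chernoff bound, a block is crowded with
probability at most $(e/4)^{T/2}\le e^{-T/6}$. The first claim now follows from
Theorem~\ref{t:myopic}.

Let $a_j$ and $b_j$ be the means of $A_j$ and $B_j$ for one cohort. Let $m$ be
the largest $j\ge1$ with $a_j+b_j\ge T$, or $0$ if there is none. Put
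$c^+=T-b_{m+1}$ and $c^-=T-b_m$. Both lie in $[T/2,T]$. We have
$a_{m+1}\le c^+$, and $a_m\ge c^-$ if $m\ge1$. In the latter case, thin the
transactions counted by $A_m$ independently to obtain a Poisson count
$\tilde A\le A_m$ of rate $c^-$.

Then $\sigma_s$ is at most the sum of the maxima, over intervals
$I\subseteq[s-H,s+H]$, of
\[
A_{m+1}(I)-a_{m+1}|I|,\quad B_{m+1}(I)-b_{m+1}|I|,\quad
c^-|I|-\tilde A(I),\quad b_m|I|-B_m(I),
\]
where the last two are omitted if $m=0$. For $s>H$, each of these is an
increment of a centered random walk with $2H+1$ steps of variance at most $T$.
By Doob's $L^2$ inequality, each maximum has expectation at most
$4\sqrt{(2H+1)T}$. Hence $\E[\sigma_s]=O(\sqrt{HT})$. Apply
Theorem~\ref{t:patient} to cohorts $H+1,\ldots,n$, where a rung is worth $1/H$.
The first $H$ cohorts add at most $H/n$ to the average.
\end{proof}

\section{Would a Different Schedule Do Better?}\label{s:lb}

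A wallet could use a concave or convex schedule, pause at round numbers, climb
faster for higher values, or randomize. This section shows that none of these
improves the worst-case rate in Corollary~\ref{c:poisson}.

\subsection{The Lower Bound}

\begin{definition}[Generalized Escalator]
A \emph{schedule} for a value $v\in[0,1]$ is a sequence
$\beta_0\le\cdots\le\beta_{H+1}=+\infty$ in
$\{-\infty\}\cup[0,v]\cup\{+\infty\}$. A finite $\beta_j$ is the bid at age $j$.
The symbols $-\infty$ and $+\infty$ mean ``not yet valid'' and ``expired.'' A
\emph{generalized escalator} assigns to each value a distribution over
schedules, from which users draw independently.
\end{definition}

Miners accept all nonnegative bids in this section, and regret is measured
against the schedule that the user drew.

\begin{theorem}[The Linear Ladder Is Optimal up to a Constant]\label{t:lb}
There are constants $\gamma>0$ and $H_0$ with the following property. For every
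$T\ge1$, every $H\ge H_0$, and every generalized escalator, there is a Poisson
demand under which the expected regret of a user, averaged over the first $n$
cohorts, is at least
\[ \gamma\left(\frac1H+\frac1{\sqrt{HT}}\right) \]
for all large $n$. This demand has only patient users, two values, and arrival
rate at most $9T$.
\end{theorem}

The idea is that a schedule has only $H+1$ bids to spread over $[0,1]$, so it
passes quickly through some band of prices. We use low-value users to hold the
price in that band. Random bursts of high-value users then overflow it.

\subsection{Proof of the Lower Bound}

Throughout, $H$ is larger than a suitable absolute constant. Put $K=500$,
$h=\lfloor H/2\rfloor$, and $d=\lfloor H/K^2\rfloor$. We construct a demand with
average regret $\Omega(\delta)$ for each of
\[
\delta=\delta_1=\frac1{32H}\qquad\text{and}\qquad
\delta=\delta_2=\frac{\sqrt{d/T}}{16H}=\Theta\!\left(\frac1{\sqrt{HT}}\right).
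\]
The larger of the two bounds proves the theorem.

\paragraph{Step 1: The demand.}
For a schedule drawn for the value $1$, let $\tau$ be the number of ages at
which it bids in $[y-\delta,y+\delta]$. If $y$ is uniform on
$[\frac14,\frac12]$, each age counts with probability at most $8\delta$. We may
therefore fix $y\in[\frac14,\frac12]$ with
\begin{equation}\label{e:tau}
\E[\tau]\le8\delta(H+1)\le16\delta H.
\end{equation}
\emph{Low} users have value $y$ and arrive at rate $8T$. \emph{High} users have
value $1$ and arrive at rate $\lambda=T-K\sqrt{T/H}\ge T/2$.

Fix $t>3H$, and let $R$ be the total regret of cohorts $t-3H,\ldots,t$. These
cohorts contain $O(HT)$ users in expectation, so it suffices to show that
$\E[R]=\Omega(\delta HT)$.

\paragraph{Step 2: Prices available in hindsight.}
Let $p_w$ be the lowest bid in block $w$ if that block is full, and $0$
otherwise. Removing one user does not raise any $p_w$. Indeed, by induction, the
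pending transactions of the run without her form a subset of those of the run
with her: bids do not depend on the history, and a member of the smaller set
that is among the top $T$ bids of the larger set is also among the top $T$ of
the smaller one.

Hence a user with value $v$ whose window contains $w$ can earn arbitrarily close
to $v-p_w$, by bidding just above $p_w$ in block $w$ only.

\paragraph{Step 3: Every window has a cheap block.}
Partition the positive integers into \emph{segments} of $h$ consecutive indices.
Any $H+1$ consecutive indices contain a segment, and any $3H+1$ contain at most
seven. Let $E_1$ be the event that every segment inside $[t-2H,t+H]$ contains a
block $w$ with $p_w\le y$.

Let $C_w$ count the high users whose schedule first exceeds $y$ at block $w$.
These counts are independent Poisson variables with means at most $\lambda$.
Suppose that all prices in a segment ending at block $w$ exceed $y$. Let $u<w$
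be the last block with $p_u\le y$, or $0$ if there is none. The blocks
$u+1,\ldots,w$ are filled by high users bidding above $y$. None of their
schedules exceeded $y$ by block $u$, or they would have been included by then.
Thus $C_w+\cdots+C_{w-k+1}\ge kT$ for $k=w-u\ge h$.

Dominate these sums by a random walk $Z_k$ with Poisson$(\lambda)$ steps. Since
$Z_k/k$ is a reverse martingale, Doob's inequality gives
\[
\Pr\Big[\sup_{k\ge h}Z_k/k\ge T\Big]\le\frac{\lambda}{h(T-\lambda)^2}\le\frac3{K^2}.
\]
So $E_1$ fails with probability at most $21/K^2<10^{-4}$. On $E_1$, Step~2 gives:
\begin{quote}
$(*)$ A high user of a cohort in $[t-2H,t]$ has regret at least $\delta$ if she
pays more than $y+\delta$, and at least $\frac12$ if she is never included.
\end{quote}

\paragraph{Step 4: Prices below the band cause regret.}
Let $E_2$ be the event that at least $7hT$ low users arrive in every segment
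inside $[t-3H,t]$. By Chebyshev's inequality, it fails with probability at most
$56/(hT)<10^{-4}$.

Suppose that $E_2$ holds and $p_w<y-\delta$ for some $w\in[t-2H,t]$. Take a
segment inside $[w-H,w]$. Its users all have $w$ in their windows, and their
windows together cover $h+H\le4h$ blocks. At least $3hT\ge HT$ of its low users
are therefore never included. Each has regret at least $\delta$, so
$R\ge\delta HT$.

It remains to bound $R$ on outcomes in $E_1\cap E_2$ for which
\begin{equation}\label{e:floor}
\text{no block in $[t-2H,t]$ includes a bid below $y-\delta$.}
\end{equation}

\paragraph{Step 5: The case $\delta=\delta_1$.}
By~\eqref{e:tau}, $\Pr[\tau=0]\ge\frac12$. The number of high users with
$\tau=0$ in cohorts $[t-2H,t-H]$ is thus Poisson with mean at least $HT/4$. With
probability at least $\frac12$ there are at least $HT/8$ of them.
Under~\eqref{e:floor}, each of them pays more than $y+\delta$ or is never
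included. By $(*)$ and Step~4, $R\ge\delta HT/8$ with probability at least
$\frac14$.

\paragraph{Step 6: The case $\delta=\delta_2$.}
Now~\eqref{e:tau} says that $\E[\tau]\le\sqrt{d/T}$. For a block
$w\in(t-h,t]$, let $S_w$ be the set of high users whose schedule first reaches
$y-\delta$ after block $w-d$ and exceeds $y+\delta$ by block $w$. Expiry counts
as both reaching and exceeding. For a given schedule, exactly $(d-\tau)^+$
cohorts qualify, and they lie in $[t-2H,t]$. So $|S_w|$ is Poisson with mean
\[
\lambda\,\E[(d-\tau)^+]\;\ge\;dT-dK\sqrt{T/H}-T\,\E[\tau]\;\ge\;dT-2\sqrt{dT}.
\]

Call $w$ \emph{busy} if $|S_w|\ge dT+\sqrt{dT}$. A standard normal variable
exceeds $3$ with probability greater than $0.0013$. By the central limit
theorem, $w$ is therefore busy with probability at least $10^{-3}$ once $d$ is
large. The fraction of busy blocks in $(t-h,t]$ is at most $1$ and has mean at
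least $10^{-3}$. Hence the event $E_3$ that there are at least $h/2000$ busy
blocks has probability at least $5\cdot10^{-4}$.

Assume $E_1$, $E_2$, $E_3$, and~\eqref{e:floor}. There are two cases.
\begin{itemize}
\item Every busy block $w$ has $p_w>y+\delta$. Then each contains $T$ high users
who pay more than $y+\delta$, and $(*)$ gives $R\ge\delta hT/2000$.
\item Some busy block $w$ has $p_w\le y+\delta$. By~\eqref{e:floor}, no member
of $S_w$ is included by block $w-d$. A member that is still pending at block $w$
has either expired or bids above $p_w$. So every member is included in one of
the $d$ blocks of $(w-d,w]$, or never. At least $\sqrt{dT}$ members are never
included, and $(*)$ gives $R\ge\frac12\sqrt{dT}=8\delta HT$.
\end{itemize}
Together with Step~4, this shows that $R=\Omega(\delta HT)$ on
$E_1\cap E_2\cap E_3$. That event has probability at least $3\cdot10^{-4}$,
which completes the proof. \qed

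\section{Additional Remarks}\label{s:add}

\subsection{Welfare When Transactions Never Expire}

Babaioff and Nisan~\cite{BN} study users who will wait indefinitely. They show
that exponential EIP-1559, with a large enough maximum block size, attains an
$e^{-\eta}$ fraction of the optimal welfare when it is given on the order of
$\eta^{-1}\ln(v_{\max}/r_0)$ extra blocks. Their theorem allows transactions of
different sizes. For equal sizes, a variant of the escalator gives the same
guarantee with fixed-size blocks.

\begin{prop}[Welfare]
Suppose that every transaction climbs the geometric ladder and then stays at its
height instead of expiring. For every arrival sequence and every $n$, the total
value in the first $n+H$ blocks is at least $e^{-\eta}$ times that of any
assignment of transactions to the first $n$ blocks that respects arrival times
and the block size $T$.
\end{prop}

\begin{proof}
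Fix $j\in\{0,\ldots,H\}$. Let $u\le n+H$ be the last block that does not consist
of $T$ bids of at least $\lad(j)$, or $0$ if there is none. By block $u$, the
auction includes every transaction of height at least $j$ that arrived by block
$u-H$. It then includes $T(n+H-u)$ more of height at least $j$. The other
assignment can place at most $T(n+H-u)$ transactions that arrive after block
$u-H$. So for every $j$, the auction includes at least as many transactions of
height at least $j$. Its sum of $\lad(\text{height})$ is therefore at least as
large, and $e^{-\eta}v\le\lad(\text{height})\le v$.
\end{proof}

\subsection{Caveats}

\emph{Delay.} On the geometric ladder, a patient user who pays $r$ waits
$\eta^{-1}\ln(r/r_0)$ blocks. This is about $37$ blocks for $\eta=1/8$ and
$r=100r_0$, and a small regret requires a smaller $\eta$. We treat waiting
within the window as free. Users who find it costly may prefer the quote, and
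Corollary~\ref{c:poisson} covers only populations in which the users who take
the quote demand at most half of the block space.

\emph{Miners.} We assume that miners are myopic. A large miner might leave
transactions pending so that their bids rise.

\emph{Scope of the lower bound.} Theorem~\ref{t:lb} concerns nondecreasing
schedules that are chosen without looking at the chain, and we have not
optimized its constants. A wallet that starts climbing just below the last
block's level might need much less patience. We leave the best trade-off for
such wallets open.

\section{Conclusions}\label{s:conc}

The escalator and the base fee find prices by the same process. With equal-size
transactions and a shared ladder, a first-price auction reproduces a
per-transaction base fee exactly (Theorem~\ref{t:sim}). It thereby gives users
bids that are obvious and approximately optimal, outside crowded blocks for
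myopic users (Theorem~\ref{t:myopic}) and under steady demand for patient users
(Theorem~\ref{t:patient}). Theorem~\ref{t:lb} confirms the view in~\cite{R20}
that escalating cannot be exactly optimal, and shows that the linear format of
EIP-2593 already attains the best worst-case rate among generalized escalators.

EIP-1559 retains the advantages of immediate inclusion and a fee burn. A chain
that keeps fixed-size blocks and a first-price auction can still obtain base fee
pricing from its wallets, if its users are willing to wait.

\end{document}
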